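\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Emb}{\mathcal{E}}
\newcommand{\Paral}{\mathcal{P}}
\newcommand{\Face}{\mathcal{C}}
\newcommand{\classA}{\mathcal{A}}
\newcommand{\pbQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\left\{#1\right\}}
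\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Property}{Property}[section]

\title{On the choice of the embedding dimension for box-constrained global optimization via random embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random embeddings replace an optimization problem on $[-1,1]^D$ by a problem in $d<D$ variables, whose search space is a linear subspace clipped to the box. Without constraints, an embedding almost surely contains a global minimizer once $d$ reaches the effective dimension $k$. In the box, this guarantee was known for effective subspaces spanned by coordinate axes. Here we find its exact form for arbitrary subspaces. A Gaussian embedding almost surely contains a solution of every problem having a minimizer of $\ell_1$ norm at most $r>0$ if and only if $d\ge 2k-1+r$, whatever $D$ is. In fact, any single matrix in general position handles all these problems at once, and no matrix extends the guaranteed radius by more than one. With no assumption on the location of the minimizers, we show that the worst-case probability of success is exactly $2^{k-D}\sum_{j\le d-k}\binom{D-k}{j}$. This value is the same for all sign-symmetric random matrices in general position, and no distribution of matrices does better. We also characterize the subspaces on which a given embedding never fails, and obtain a chi-squared type bound for randomly rotated objectives. The proofs are topological.
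\end{abstract}

\section{Introduction}

Many expensive black-box functions have a large number of inputs but vary along few directions. Random embeddings \cite{Wang2016} exploit this structure without learning it: a low-dimensional search space is drawn before the first evaluation, and the whole budget is spent there. The approach can only succeed if this space contains a solution.

We consider the box-constrained problem
\begin{equation}\label{eq:pb}
\text{find }\x^{**}\in\argmin_{\x\in\X}f(\x),\qquad \X=[-1,1]^D,\qquad f(\x)=g(\T\x),
\end{equation}
where $\T\in\R^{k\times D}$ and the continuous function $g$ are unknown. We write $\F_k$ for the class of such functions, whose \emph{effective dimension} is at most $k$, and $f^{**}$ for the minimum. The row space of $\T$ is the \emph{effective subspace}.

Our aim is to determine when the search space contains a solution of \eqref{eq:pb}, for arbitrary $\T$. Section~\ref{sec:related} reviews what is known, and Section~\ref{sec:motiv} shows why the box changes the answer.

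\subsection{Related works and the embedded set}\label{sec:related}

Let $1\le d<D$, and let $p$ clip each coordinate of a vector to $[-1,1]$. Given $\A\in\R^{D\times d}$, the REMBO method \cite{Wang2016} evaluates $f$ at points $\phi(\y)=p(\A\y)$. We write
\[
\Emb=\Emb_\A=\phi(\R^d),\qquad f^*=\min_{\x\in\Emb}f(\x),
\]
and say that the embedding \emph{succeeds} if $f^*=f^{**}$. On $\R^D$, with no clipping, a Gaussian matrix succeeds with probability one as soon as $d\ge k$ \cite[Theorem 2]{Wang2016}. For the box, \cite[Theorem 3]{Wang2016} assumes that the effective subspace is spanned by coordinate axes.

Our starting point is the work of Binois, Ginsbourger and Roustant \cite{Binois2020}, who showed how to search all of $\Emb$ from a compact domain. They consider the class $\classA$ of matrices in which any $d$ rows are linearly independent. For $\A\in\classA$, they prove that $\Emb=\phi(\U)$, where $\U$ is the union of the parallelotopes $\{\y:|\A_i\y|\le1\text{ for }i\in I\}$, $|I|=d$. They also parametrize $\Emb$ by a back-projection $\gamma$ from the zonotope $\Z=\B\X$, where the rows of $\B$ form an orthonormal basis of $\Ran(\A)$. Both domains give access to $f^*$. Whether $f^*=f^{**}$ is a question that they set aside.

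Later work has mostly avoided clipping. Hashing matrices \cite{Nayebi2019} map a box into the box, and \cite{Papenmeier2022} finds the best worst-case success probability among such sparse matrices, for axis-aligned subspaces. Letham et al.\ \cite{Letham2020} restrict the search to $\Ran(\A)\cap\X$ and estimate the success probability by simulation. They also point out that the guarantee of REMBO is lost under box bounds. The closest analysis for arbitrary subspaces is by Cartis, Massart and Otemissov \cite{Cartis2020}. For unclipped Gaussian embeddings and a non-degenerate set of minimizers, they prove that the success probability is positive. In the axis-aligned case they give a lower bound that decays algebraically with $D$. The unconstrained problem is treated in \cite{CartisOtemissov2022}, and approximate minimizers in \cite{Cartis2021}. To our knowledge, neither a probability-one guarantee nor the exact worst-case probability was available for \eqref{eq:pb} with a general subspace.

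\subsection{Motivation: failure near the center of the box}\label{sec:motiv}

One might expect $d\ge k$ to remain sufficient when a minimizer is close to the origin. It does not. Take $D=4$, $d=3$, $k=2$ and $\Ran(\A)=\{\vv:v_1+v_2+v_3+v_4=0\}$, so that $\A\in\classA$. For $0<\eta<1$, let
\[
f(\x)=(x_1+x_2-\eta)^2+(x_3+x_4-\eta)^2 .
\]
If $\x=p(\vv)$ and $f(\x)=0$, then no $x_i$ equals $-1$. Hence $v_i\ge x_i$ for all $i$, and $\sum_iv_i\ge2\eta$. So the embedding fails, however small $\eta$ is.

On the other hand, clipping folds $\Ran(\A)$ along the faces of the box, and the folded set reaches points that the flat one does not. We will see that this second effect takes over exactly at $d=2k$.

\subsection{Contributions}

We address two questions:
\begin{itemize}
\item[$(\pbQ)$] Which dimension $d$ makes success certain?
\item[$(\pbQ')$] Below that dimension, what is the worst-case probability of success, and which distribution of $\A$ maximizes it?
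\end{itemize}

Theorem~\ref{th:sure} answers $(\pbQ)$. For Gaussian matrices and minimizers of $\ell_1$ norm at most $r>0$, the condition is $d\ge2k-1+r$. It does not involve $D$, and when it holds every matrix of $\classA$ works for all $\T$ and $g$ simultaneously.

Theorem~\ref{th:minimax} answers $(\pbQ')$. The worst-case probability is a binomial tail, and Gaussian matrices are exactly minimax optimal. The linear case $k=1$ is the classical formula of Wendel \cite{Wendel1962} and Cover \cite{Cover1965}. Theorem~\ref{th:local} gives a version that does not depend on $D$.

Two further results concern a fixed matrix. Theorem~\ref{th:signs} shows that an embedding succeeds for all functions with a given effective subspace as soon as it succeeds for the linear ones. Theorem~\ref{th:rot} bounds the success probability for a randomly rotated objective, for every $\A\in\classA$ and every $d\ge k$.

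Section~\ref{sec:main} states the answers to $(\pbQ)$ and $(\pbQ')$. Section~\ref{sec:app} treats random rotations and the practical choice of $d$, and Section~\ref{sec:ccl} concludes. Proofs are gathered in Appendix~\ref{ap:proofs}.

\section{Answers to questions \texorpdfstring{$(\pbQ)$ and $(\pbQ')$}{(Q) and (Q')}}\label{sec:main}

For an index set $I$, $\A_I$ denotes a submatrix of rows and $\T^I$ a submatrix of columns. A sign vector $\eps$ is identified with the corresponding diagonal matrix.

\subsection{A region that no embedding can miss}

Let $\X(r)=\{\x\in\X:\|\x\|_1\le r\}$. For $r>0$ this is a convex body of dimension $D$. Nevertheless, once $\T$ is applied, the $d$-dimensional set $\Emb$ can cover it.

\begin{theorem}\label{th:sure}
Let $k\ge1$ and $1\le d<D$.
\begin{enumerate}
\item[(i)] If $d\ge2k-1$ and $\A\in\classA$, then
\[
\T\,\X(d-2k+1)\subseteq\T\Emb\qquad\text{for every }\T\in\R^{k\times D}.
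\]
In particular, $f^*=f^{**}$ for every $f\in\F_k$ with a minimizer in $\X(d-2k+1)$.
\item[(ii)] If $d\ge2k-1$ and $r>d-2k+2$, then every $\A\in\R^{D\times d}$ fails for some $f\in\F_k$ with a minimizer in $\X(r)$.
\item[(iii)] If $r>\max(d-2k+1,0)$, there is $f\in\F_k$ with a minimizer in $\X(r)$ for which a nonempty open set of matrices fails.
\end{enumerate}
The functions in (ii) and (iii) can be taken to be convex quadratics.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:sure}.
\end{proof}

A Gaussian matrix belongs to $\classA$ almost surely, and falls in any nonempty open set with positive probability. So, for $r>0$, it succeeds with probability one for every $f\in\F_k$ with a minimizer in $\X(r)$ if and only if
\[
d\ \ge\ 2k-1+r .
\]
Only one minimizer needs to lie in $\X(r)$, and the one found in $\Emb$ may be far from it. By (i) and (ii), the guaranteed radius of every matrix of $\classA$ lies between $d-2k+1$ and $d-2k+2$.

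\subsection{The exact worst-case probability}

For integers $n\ge0$ and $j$, let
\[
W(n,j)=2^{-n}\sum_{0\le i\le j}\binom ni
\]
be the probability of at most $j$ heads in $n$ fair coin tosses. It equals $0$ if $j<0$ and $1$ if $j\ge n$.

\begin{Definition}
A random matrix $\A$ is \emph{sign-symmetric} if $\A\in\classA$ almost surely and $\eps\A$ has the same law as $\A$ for every $\eps\in\{\pm1\}^D$.
\end{Definition}

Examples are Gaussian matrices, matrices with independent rows uniform on the sphere, and any fixed matrix of $\classA$ whose rows are given independent uniform signs.

Let $\F_{k,m}$ be the set of functions \eqref{eq:pb} in which $\T$ has at most $m$ nonzero columns. The case $m=k$ is the axis-aligned one, and $m=D$ imposes no restriction.

\begin{theorem}\label{th:minimax}
Let $k\le d$ and $k\le m\le D$. For every sign-symmetric $\A$,
\[
\min_{f\in\F_{k,m}}\Prob(f^*=f^{**})=W(m-k,\,d-k).
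\]
For any random $D\times d$ matrix, $\inf_{f\in\F_{k,m}}\Prob(f^*=f^{**})\le W(m-k,d-k)$.
\end{theorem}

The number $m$ of variables involved can be replaced by the size of a minimizer.

\begin{theorem}\label{th:local}
Let $k\le d$ and let $r\ge1$ be an integer. If $\A$ is sign-symmetric and $f\in\F_k$ has a minimizer in $\X(r)$, then
\[
\Prob(f^*=f^{**})\ge W(r-1,\,d-2k).
\]
If $D\ge r+k-1$, then for any random $D\times d$ matrix the infimum of $\Prob(f^*=f^{**})$ over these functions is at most $W(r-1,d-k)$.
\end{theorem}

Both theorems are proved in Appendix~\ref{ap:prob}. By Hoeffding's inequality, the success probability in Theorem~\ref{th:local} is at least $1-\delta$ when
\[
d\ge2k+r/2+\sqrt{(r/2)\log(1/\delta)} .
\]
In the worst case it is at most $1/2$ when $d<k+(r-1)/2$. Thus, for $r$ large compared with $k$, accepting a small risk of failure halves the required dimension.

The positive statements in Theorems~\ref{th:sure} to~\ref{th:local} all come from one deterministic count.

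\begin{Proposition}\label{prop:count}
Let $\A\in\classA$, $S\subseteq\{1,\dots,D\}$, and let $\x^*\in\X$ vanish outside $S$. Put $k_1=\rank\T^S$ and $k_0=\rank\T^{S^c}$. Among the $2^{|S|}$ sign vectors $\eps$ equal to $1$ outside $S$, the proportion for which $\T\x^*\in\T\Emb_{\eps\A}$ is at least
\[
W(|S|-k_1,\ d-k_0-k_1).
\]
\end{Proposition}
\begin{proof}
See Appendices~\ref{ap:degree} and~\ref{ap:count}.
\end{proof}

The idea is as follows. We reduce to a square system and study its Brouwer degree, which does not change when the strips $\{|\A_i\y|\le1\}$ are translated. Pulling the strips apart separates the parallelotopes that form $\U$, and the degree becomes an explicit sum over them. When this sum is added over sign vectors, most terms cancel. What remains is nonzero by Borsuk's theorem. Each nonzero degree then produces a whole subcube of successful sign vectors, and a set containing many subcubes must be large.

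\subsection{A criterion for a given effective subspace}

\begin{theorem}\label{th:signs}
For any $\A\in\R^{D\times d}$ and $\T\in\R^{k\times D}$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\T\Emb=\T\X$;
\item[(b)] the embedding succeeds for $g(\T\x)$ whenever $g$ is continuous;
\item[(c)] the embedding succeeds for $g(\T\x)$ whenever $g$ is linear;
\item[(d)] for every $\mathbf t$ in the row space of $\T$, there is $\y$ such that $t_i\A_i\y>0$ whenever $t_i\ne0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:signs}.
\end{proof}

Condition (d) is immediate for $\T=\B$, which gives the identity $\B\Emb=\Z$ of \cite{Binois2020}. It also holds when $\T$ selects $k\le d$ coordinates and $\A\in\classA$. The two known cases thus have a common explanation. More generally, $\Ran(\A)$ need not contain the effective subspace, provided that it reproduces its sign patterns.

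\subsection{Discussion}

The search spaces of \cite{Nayebi2019,Letham2020} are subsets of $\Emb_\A$ for particular random matrices. By Theorem~\ref{th:minimax}, no such construction has a better worst-case probability than a Gaussian matrix with the domain $\Z$ of \cite{Binois2020}, as long as the matrix is drawn before any evaluation. Adding an offset gains at most one dimension, since $p(\A\y+\vb)\in\Emb_{[\A,\vb]}$.

Theorem~\ref{th:sure} needs both the clipping and the full domain. Without clipping, any $\T$ with $\T\A=0$ sends the whole search space to $0$. With a bounded domain fixed in advance, $(x_1-1)^2$ is not minimized when the row $\A_1$ is short.

The threshold near $d=m/2$ in Theorem~\ref{th:minimax} is not caused by special subspaces. Let $\T$ be any matrix with exactly $m\ge1$ nonzero columns, and let $\A$ be sign-symmetric. In (d) it suffices to consider vectors $\mathbf t$ with $m$ nonzero entries. By Property~\ref{P:wendel}, these have at most $m^{k-1}$ sign patterns up to a global sign, and $\A$ realizes each with probability $W(m-1,d-1)$. Hence
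\[
1-m^{k-1}\bigl(1-W(m-1,d-1)\bigr)\le\Prob(\T\Emb=\T\X)\le W(m-1,d-1).
\]

Several ingredients of the proofs have precedents. Cancelling $k$ linear forms by antipodality is the idea behind the Hobby--Rice theorem \cite{Hobby1965}. Translated hyperplane arrangements are classically linked to zonotopal tilings \cite{Ziegler1995}, and degrees of polynomial maps are computed combinatorially in \cite{Soprunova2006,Bihan2026}. Counting through subcubes is used for graph orientations in \cite{Kozma2013}. Sign conditions akin to (d) govern the bijectivity of exponential maps \cite{Muller2019}.

\section{Application to optimization with random embeddings}\label{sec:app}

\subsection{Randomly rotated objectives}

Benchmarks often hide a $k$-dimensional function by a random rotation. Its minimizers may then have a large $\ell_1$ norm even when their Euclidean norm is moderate. In this setting the Euclidean norm is enough, again for every matrix of $\classA$.

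\begin{theorem}\label{th:rot}
Let $k\le d<D$, $\A\in\classA$ and $\z\in\R^k$. Let $\T$ be uniformly distributed among $k\times D$ matrices with orthonormal rows. Then
\[
\Prob(\z\in\T\Emb)\ \ge\ \Prob\bigl((D-d+1)\,\xi\ge\|\z\|_2^2\bigr),\qquad
\xi\sim\mathrm{Beta}\Bigl(\frac{d-k+1}2,\frac{D-d}2\Bigr).
\]
As $D\to\infty$, the right-hand side tends to $\Prob(\chi^2_{d-k+1}\ge\|\z\|_2^2)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:rot}.
\end{proof}

If $\z$ minimizes $g$ on $\R^k$, this bounds the success probability from below. The limit is positive already for $d=k$. By Gaussian concentration, it is at least $1-\delta$ when $d\ge k+(\|\z\|_2+\sqrt{2\log(1/\delta)})^2$. The inequality is an equality for $d=k=1$ and $\A=(1,\dots,1)^\top$.

The same chi-squared law appears without constraints. For Gaussian $\A$, Cartis and Otemissov \cite{CartisOtemissov2022} show that $\T\A\y=\z$ has a solution in the unit ball with probability $\Prob(\chi^2_{d-k+1}\ge\|\z\|_2^2)$. Theorem~\ref{th:rot} shows that clipping asymptotically attains at least this probability using only feasible points.

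\subsection{Selecting the dimension}

Table~\ref{tab:values} evaluates the formulas for $k=2$. The choice $d=k$ offers little protection outside the axis-aligned case, but a few more dimensions change the picture.

\begin{table}[htpb]
\centering
\caption{Values of the formulas for $k=2$ and $D>10$, rounded to three decimals.}
\label{tab:values}
\small
\begin{tabular}{l|ccccc}
$d$ & 2 & 4 & 6 & 8 & 10\\ \hline
Guaranteed $\ell_1$ radius (Theorem~\ref{th:sure}) & 0 & 1 & 3 & 5 & 7\\
Exact worst case, $m=10$ (Theorem~\ref{th:minimax}) & 0.004 & 0.145 & 0.637 & 0.965 & 1\\
Lower bound, $r=5$ (Theorem~\ref{th:local}) & 0 & 0.063 & 0.688 & 1 & 1\\
Limit bound, $\|\z\|_2^2=2$ (Theorem~\ref{th:rot}) & 0.157 & 0.572 & 0.849 & 0.960 & 0.991
\end{tabular}
\end{table}

Given bounds on $k$ and $r$, one can take $d=2k-1+\lceil r\rceil$, choose any $\A\in\classA$, and optimize $f\circ\gamma$ over $\Z$ as in \cite{Binois2020}. This reduction loses nothing. It also needs no randomness, since Vandermonde matrices with distinct nodes belong to $\classA$. If some minimizer has only $s$ nonzero coordinates, Proposition~\ref{prop:count} shows that $d\ge k+s$ is already sufficient.

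Theorem~\ref{th:sure} is an inclusion of sets, so it also applies to constrained and multi-objective problems, and to approximate effective dimension in the spirit of \cite{Qian2016}. Suppose that each objective and each constraint is within $\eta$, uniformly on $\X$, of a function of the same vector $\T\x$. Then for every $\x\in\X(d-2k+1)$, a single point of $\Emb$ reproduces all their values at $\x$ within $2\eta$.

\section{Conclusion and perspectives}\label{sec:ccl}

The probability-one guarantee of random embeddings survives box constraints and arbitrary effective subspaces, with the condition $d\ge k$ replaced by $d\ge2k-1+r$. When nothing is known about the location of the minimizers, the worst-case probability is a binomial tail, and searching the whole clipped Gaussian embedding is minimax optimal.

These results concern the existence of a solution in $\Emb$. They do not bound the number of evaluations needed to find it, which depends on the distortion caused by clipping. Two quantitative questions also remain open. The bounds of Theorem~\ref{th:local} differ by $k$ dimensions, and we do not know which matrices are best for the rotated objectives of Theorem~\ref{th:rot}. Finally, Theorem~\ref{th:signs} suggests that methods which learn the embedding could aim at the sign patterns of the effective subspace.

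\appendix

\section{Proofs}\label{ap:proofs}

\subsection{Elementary facts and classical tools}

We have $p(\eps\vv)=\eps p(\vv)$ for every sign vector $\eps$. For any $\A$, the map $\phi$ is affine on each of finitely many polyhedra covering $\R^d$. So $\Emb_\A$ is a bounded finite union of polyhedra, hence compact. The function $W$ is nondecreasing in its second argument, and
\begin{equation}\label{eq:W}
W(n+1,j)\le W(n,j)\le W(n+1,j+1).
\end{equation}
We use four known results. The last is needed only for Theorem~\ref{th:rot}.

\begin{Property}[Brouwer degree, {\cite[Chapter 1]{Deimling1985}}]\label{P:degree}
Let $F$ be a continuous map from a closed ball of $\R^n$, centered at $0$, to $\R^n$, with $F\ne\z$ on the boundary. The degree of $F$ at $\z$ is an integer, invariant under homotopies that avoid $\z$ on the boundary. It is unchanged if the ball is enlarged without adding solutions of $F=\z$. If it is nonzero, a solution exists. If $F$ is affine and invertible near each solution, it is the sum of the signs of the Jacobian determinants at the solutions. If $F$ is odd and $\z=0$, it is odd (Borsuk's theorem).
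\end{Property}

\begin{Property}[Counting sign patterns, \cite{Wendel1962,Cover1965}]\label{P:wendel}
Given $n\ge1$ linear forms $\ell_i$ on $\R^q$, $q\ge1$, there are at most $2^nW(n-1,q-1)$ vectors $\sigma\in\{\pm1\}^n$ for which the inequalities $\sigma_i\ell_i(\y)>0$ have a common solution. Equality holds if any $\min(n,q)$ of the forms are independent.
\end{Property}

\begin{Property}[Sandwich theorem, {\cite{Bollobas1995}, \cite[Theorem 5]{Kozma2013}}]\label{P:sandwich}
A set $\Sigma\subseteq\{\pm1\}^L$ \emph{strongly shatters} $K\subseteq L$ if, for some choice of the signs outside $K$, all $2^{|K|}$ completions belong to $\Sigma$. The number of strongly shattered subsets of $L$ is at most $|\Sigma|$.
\end{Property}

\begin{Property}[Waist of the sphere \cite{Gromov2003,Memarian2011}, in its version for odd maps \cite{Akopyan2020}]\label{P:waist}
Let $1\le c\le N-1$, and let $\Psi$ be a continuous odd map from the unit sphere of $\R^N$ to $\R^c$. For every $\alpha>0$, the geodesic $\alpha$-neighborhood of $\Psi^{-1}(0)$ has measure at least that of the $\alpha$-neighborhood of a great subsphere of codimension $c$.
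\end{Property}

\subsection{A degree formula for clipped maps}\label{ap:degree}

In a cube $[-1,1]^N$, let $\Face(I,\tau)$ be the face on which the coordinates in $I$ are free and $x_i=\tau_i\in\{\pm1\}$ for $i\notin I$. Entries of $\tau$ with other indices are ignored.

Call $\z\in\R^n$ \emph{regular} for $\M\in\R^{n\times N}$ if it is not in the image under $\M$ of a face of dimension less than $n$. This property is preserved when $\M$ is replaced by $\M\eps$. If $\z$ is regular and $|I|=n$, then
\begin{equation}\label{eq:inv}
\z\in\M\Face(I,\tau)\quad\Longrightarrow\quad\det\M^I\ne0 .
\end{equation}
Otherwise a pre-image of $\z$ could be moved along the kernel of $\M^I$ to the boundary of the face.

Let $1\le n\le N$, and let $\G\in\R^{N\times n}$ have any $n$ rows independent. For $\vb\in\R^N$, consider the strips $\{\vu:|\G_i\vu+b_i|\le1\}$. For $|I|=n$, let $\Paral_I(\vb)$ be the parallelotope obtained by intersecting the strips indexed by $I$. Call $\vb$ \emph{separating} if no $n+1$ strips have a common point.

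Separating vectors exist. Indeed, each set of $n+1$ rows satisfies a relation $\sum_ic_i\G_i=0$ with $c\ne0$, and a common point of the corresponding strips forces $|\sum_ic_ib_i|\le\|c\|_1$. A large multiple of a generic vector violates all these finitely many inequalities.

If $\vb$ is separating and $i\notin I$, then $|\G_i\vu+b_i|>1$ on the connected set $\Paral_I(\vb)$. We denote the constant sign of $\G_i\vu+b_i$ there by $\tau^I_i$. These signs depend only on $\G$ and $\vb$.

\begin{Lemma}\label{lem:degree}
Let $\z$ be regular for $\M$, and let $F_\vb(\vu)=\M\,p(\G\vu+\vb)$.
\begin{enumerate}
\item[(a)] The degree of $F_\vb$ at $\z$ on sufficiently large balls is an integer $\deg(\M,\G,\z)$ that does not depend on $\vb$.
\item[(b)] If $\vb$ is separating, then
\[
\deg(\M,\G,\z)=\sum_{|I|=n}\sgn(\det\M^I\det\G_I)\,\ind{\z\in\M\Face(I,\tau^I)}.
\]
\item[(c)] If $\vb$ is separating and $\z=0$, the number of sets $I$ with $0\in\M\Face(I,\tau^I)$ is odd.
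\end{enumerate}
\end{Lemma}

\begin{proof}
By regularity, at any solution of $F_\vb(\vu)=\z$ at least $n$ coordinates of $\G\vu+\vb$ lie in $(-1,1)$. So each solution is interior to some $\Paral_I(\vb)$. These parallelotopes stay in a fixed ball when $\vb$ moves along a segment, and homotopy invariance gives (a).

If $\vb$ is separating, the parallelotopes are disjoint, and $\vu\mapsto p(\G\vu+\vb)$ is an affine bijection from $\Paral_I(\vb)$ onto $\Face(I,\tau^I)$. So $\Paral_I(\vb)$ contains a solution exactly when $\z\in\M\Face(I,\tau^I)$. By \eqref{eq:inv}, that solution is unique, and the Jacobian matrix $\M^I\G_I$ is invertible. This gives (b).

In particular, the number in (c) has the parity of the degree. By (a), this is the degree of the odd map $F_0$, which is odd.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:count}}\label{ap:count}

\begin{proof}
Let $n=k_0+k_1$. The claim is trivial if $n=0$ or $n>d$, so assume $1\le n\le d$. If $k_0$ or $k_1$ is zero, conditions involving the corresponding block below are void.

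\medskip\noindent\emph{Step 1: splitting the equations.}
Let $\M_1$ and $\M_0$ be matrices whose rows form bases of the row spaces of $\T^S$ and $\T^{S^c}$. Define
\[
\M\x=(\M_1\x_S,\ \M_0\x_{S^c})\in\R^n,\qquad \z=\M\x^*=(\z_1,0).
\]
Then $\M\x=\z$ implies $\T\x=\T\x^*$. Call $\eps$ \emph{good} if $\z\in\M\Emb_{\eps\A}$. It suffices to bound the proportion of good sign vectors, knowing that $\z_1\in\M_1[-1,1]^S$.

\medskip\noindent\emph{Step 2: reduction to a regular target.}
The convex set $\M_1[-1,1]^S$ has nonempty interior, and its non-regular points lie in finitely many hyperplanes. So $\z_1$ is a limit of regular points of this set.

Next, $0$ is regular for $\M_0$ provided that
\[
\det\Bigl[\M_0^I,\ \sum_{i\in S^c\setminus I}\tau_i\M_0^{\{i\}}\Bigr]\ne0
\]
for all $I\subset S^c$ of size $k_0-1$ and all signs $\tau$. Since $|S^c|\ge k_0$, each determinant is a nonzero polynomial in the entries of $\M_0$. So $\M_0$ is a limit of matrices for which $0$ is regular.

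Suppose the bound holds along such an approximating sequence. The set of good sign vectors is constant along a subsequence, and its elements remain good in the limit because each $\Emb_{\eps\A}$ is compact. We may therefore assume that $\z_1$ is regular for $\M_1$ and $0$ is regular for $\M_0$. Faces of $\X$ are products of faces of the two smaller cubes, so $\z$ is regular for $\M$.

\medskip\noindent\emph{Step 3: reduction to subcubes.}
A vertex of the polytope $\{\x\in[-1,1]^S:\M_1\x=\z_1\}$ has at most $k_1$ coordinates in $(-1,1)$. Hence there are $J\subseteq S$ of size $k_1$ and $\sigma\in\{\pm1\}^{S\setminus J}$ with
\begin{equation}\label{eq:face}
\z_1\in\M_1\Face(J,\sigma).
\end{equation}
Fix $\eps_J$ arbitrarily, and let $\Sigma\subseteq\{\pm1\}^{S\setminus J}$ be the set of its good completions. We will show that $\Sigma$ strongly shatters every $K\subseteq S\setminus J$ with $|K|\le d-n$. Property~\ref{P:sandwich} then gives
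\[
|\Sigma|\ge\sum_{j\le d-n}\binom{|S|-k_1}{j},
\]
and averaging over $\eps_J$ proves the proposition.

\medskip\noindent\emph{Step 4: a square system.}
Fix such a set $K$, and put $R=S\setminus(J\cup K)$. For each $I\subseteq K^c$ of size $n$, the rows of $\A$ indexed by $K\cup I$ are independent, so $\A_I$ maps $\ker\A_K$ onto $\R^n$. Thus $\det(\A_I\V)$ is a nonzero polynomial on the space of $d\times n$ matrices $\V$ with $\A_K\V=0$. Choose $\V$ in this space such that all these determinants are nonzero. Then any $n$ rows of $\G=\A_{K^c}\V$ are independent.

The vector $\z'=\z-\M^K\sigma_K$ is regular for $\M^{K^c}$, since fixing $\x_K=\sigma_K$ defines a face of $\X$. The signs on $J$ and $S^c$ being fixed, we can define
\[
\Delta(\eps_R)=\deg(\M^{K^c}\eps_{K^c},\,\G,\,\z').
\]
Suppose that $\Delta(\eps_R)\ne0$ for some $\eps_R$, and let $\eps_K$ be arbitrary. The rows of $\A_K$ are independent, so there is $\y_0$ with $\eps_i\A_i\y_0=\sigma_i$ for all $i\in K$. By Lemma~\ref{lem:degree}(a), applied with the offset $\A_{K^c}\y_0$, there is $\vu$ such that
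\[
\M^{K^c}\eps_{K^c}\,p(\G\vu+\A_{K^c}\y_0)=\z'.
\]
Then $\y=\y_0+\V\vu$ satisfies $\M p(\eps\A\y)=\M^K\sigma_K+\z'=\z$. So $\eps$ is good for every choice of $\eps_K$, and $K$ is strongly shattered. It remains to show that $\Delta$ is not identically zero.

\medskip\noindent\emph{Step 5: summing the degrees.}
Fix a separating vector $\vb$ for $\G$, with signs $\tau^I$. Lemma~\ref{lem:degree}(b) gives
\[
\Delta(\eps_R)=\sum_{I\subseteq K^c,\ |I|=n}\Bigl(\prod_{i\in I}\eps_i\Bigr)\sgn(\det\M^I\det\G_I)\,\ind{\z'\in\M^{K^c}\Face(I,\eps\tau^I)}.
\]
We sum over $\eps_R\in\{\pm1\}^R$. If $I$ contains some $i\in R$, then flipping $\eps_i$ changes the sign of the product and leaves the face unchanged. The contribution of $I$ is then zero.

Otherwise $I\subseteq J\cup S^c$. As $\M$ is block diagonal, $\det\M^I\ne0$ forces $I=J\cup I_0$ with $I_0\subseteq S^c$ and $|I_0|=k_0$. For such a set the sign does not depend on $\eps_R$, and the indicator factors as
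\[
\ind{\z_1\in\M_1\Face\bigl(J,(\sigma_K,\eps_R\tau^I_R)\bigr)}\cdot\ind{0\in\M_0\Face(I_0,\tau^I)}.
\]
As $\eps_R$ varies, $\eps_R\tau_R^I$ runs through $\{\pm1\}^R$. So the first factor sums to
\[
\nu=\#\bigl\{\omega\in\{\pm1\}^R:\ \z_1\in\M_1\Face(J,(\sigma_K,\omega))\bigr\}.
\]
This number does not depend on $I_0$, and $\nu\ge1$ by \eqref{eq:face}. Therefore
\begin{equation}\label{eq:sum}
\sum_{\eps_R}\Delta(\eps_R)=\nu\sum_{I_0\in\mathcal H}s(I_0),\qquad
\mathcal H=\bigl\{I_0:\ 0\in\M_0\Face(I_0,\tau^{J\cup I_0})\bigr\},
\end{equation}
where $s(I_0)$ is the sign attached to $J\cup I_0$. By \eqref{eq:inv}, both $\M_1^J$ and $\M_0^{I_0}$ are invertible for $I_0\in\mathcal H$, so $s(I_0)=\pm1$.

\medskip\noindent\emph{Step 6: parity.}
We show that $|\mathcal H|$ is odd. If $k_0=0$, then $\mathcal H=\{\emptyset\}$. Otherwise, parametrize the affine space $\{\vu:\G_J\vu+\vb_J=0\}$ bijectively as $\vu_0+\V'\mathbf w$, $\mathbf w\in\R^{k_0}$, and set
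\[
\G'=\G_{S^c}\V',\qquad \vb'=\G_{S^c}\vu_0+\vb_{S^c}.
\]
Any $k_0$ rows of $\G'$ are independent, because each $\G_{J\cup I_0}$ is invertible. The affine space lies in the $k_1$ strips indexed by $J$, so $\vb'$ is separating for $\G'$. For the same reason, the parallelotope of $(\G',\vb')$ indexed by $I_0$ is sent into $\Paral_{J\cup I_0}(\vb)$. Its signs are thus the restriction of $\tau^{J\cup I_0}$ to $S^c\setminus I_0$.

Lemma~\ref{lem:degree}(c), applied to $\M_0$, $\G'$ and $\vb'$, now shows that $|\mathcal H|$ is odd. Hence \eqref{eq:sum} is nonzero, and so is some $\Delta(\eps_R)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sure}}\label{ap:sure}

We first replace a point of small $\ell_1$ norm by one of small support.

\begin{Lemma}\label{lem:sparse}
Let $r\ge1$ be an integer and $\x\in\X(r)$. There is $\x^*\in\X$ with $\T\x^*=\T\x$ whose support $S$ satisfies $|S|-\rank\T^S\le r-1$.
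\end{Lemma}

\begin{proof}
Let $O$ be a closed orthant containing $\x$. The $\ell_1$ norm is linear on the polytope $\{\x'\in\X\cap O:\T\x'=\T\x\}$. Let $\x^*$ be a vertex that minimizes it, and let $L=\{i:0<|x_i^*|<1\}$. Since $\x^*$ is a vertex, the columns of $\T^L$ are independent, and $|L|\le\rank\T^S$.

If $L\ne\emptyset$, then $|S|-|L|<\|\x^*\|_1\le r$, which gives the claim. If $L=\emptyset$, then $|S|\le r$, and the claim follows unless $\T^S=0$. In that case $\T\x=0$, so $\x^*=0$ by minimality and $S=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sure}]
(i) Let $r=d-2k+1$. The case $r=0$ is trivial. Otherwise, take $\x\in\X(r)$ and apply Proposition~\ref{prop:count} to the point $\x^*$ of Lemma~\ref{lem:sparse}. Since $k_0,k_1\le k$, the proportion of successful sign vectors is at least $W(r-1,d-2k)=1$. In particular $\eps=(1,\dots,1)$ is successful, so $\T\x\in\T\Emb$.

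\medskip
Parts (ii) and (iii) use one construction. For (iii), we first replace $k$ by $\min(k,\lfloor d/2\rfloor+1)$, which does not change $\max(d-2k+1,0)$. In both parts we then have $n:=d-2k+3\ge1$.

Split $\{1,\dots,d+1\}$ into the block $\{1,\dots,n\}$ and $k-1$ consecutive pairs. Let $\T\x$ list the sums of $\x$ over these $k$ groups. For $0<\eta<1$ and $\max(n-2,0)+\eta\le s\le n$, put
\[
\z=(s,\eta,\dots,\eta),\qquad f(\x)=\|\T\x-\z\|_2^2 .
\]
Then $f^{**}=0$, attained at a nonnegative point of $\ell_1$ norm $s+(k-1)\eta$.

Suppose that $\x=p(\A\y)$ satisfies $\T\x=\z$. For $i\le d+1$ we have $x_i\ge\eta-1>-1$, hence $\A_i\y\ge x_i$. It follows that
\begin{equation}\label{eq:obstruction}
\sum_{i\le d+1}c_ix_i\le0\qquad\text{whenever all }c_i\ge0\text{ and }\sum_{i\le d+1}c_i\A_i=0 .
\end{equation}

(ii) Here $n\ge2$. The first $d+1$ rows of $\A$ are dependent. The statement is invariant under permutations and sign changes of the coordinates, so we may assume a relation with $c_1\ge\dots\ge c_{d+1}\ge0$ and $c_1>0$.

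Take $s=n-1+\eta$, with $\eta$ so small that $n-1+k\eta\le r$. Then $x_i\ge\eta$ for $i\le n$, so
\[
\sum_{i\le n}c_ix_i=c_ns+\sum_{i\le n}(c_i-c_n)x_i\ge c_n(1+\eta)+(c_1-c_n)\eta=c_n+c_1\eta .
\]
A pair $\{i,i+1\}$ contributes $c_{i+1}\eta+(c_i-c_{i+1})x_i\ge-(c_i-c_{i+1})$. By monotonicity of the $c_i$, the pairs together contribute at least $-c_n$. The total is at least $c_1\eta>0$, contradicting \eqref{eq:obstruction}.

\medskip
(iii) Take $s=\max(n-2,0)+\eta$, with $\eta$ so small that $\max(n-2,0)+k\eta\le r$. Consider the matrices whose first $d$ rows are independent and for which $\A_{d+1}=-\sum_{i\le d}c_i\A_i$ with $\sum_{i\le d}|c_i-1|<\eta$. They form a nonempty open set. With $c_{d+1}=1$, all $c_i$ are positive and
\[
\sum_{i\le d+1}c_ix_i\ \ge\ s+(k-1)\eta-\sum_{i\le d}|c_i-1|\ >\ 0,
\]
which again contradicts \eqref{eq:obstruction}.
\end{proof}

\subsection{Proof of Theorems~\ref{th:minimax} and~\ref{th:local}}\label{ap:prob}

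\begin{proof}
\emph{Lower bounds.}
If $\A$ is sign-symmetric, then $\Prob(\T\x^*\in\T\Emb)$ is the expectation of the proportion in Proposition~\ref{prop:count}.

For Theorem~\ref{th:minimax}, let $S$ index the nonzero columns of $\T$, and choose a minimizer $\x^*$ that vanishes outside $S$. Then $k_0=0$ and $k_1\le k$, so \eqref{eq:W} gives
\[
\Prob(f^*=f^{**})\ge W(|S|-k_1,d-k_1)\ge W(m-k_1,d-k_1)\ge W(m-k,d-k).
\]
For Theorem~\ref{th:local}, apply Lemma~\ref{lem:sparse} to a minimizer in $\X(r)$. The resulting $\x^*$ is again a minimizer, and
\[
\Prob(f^*=f^{**})\ge W(|S|-k_1,d-k_0-k_1)\ge W(r-1,d-2k).
\]

\emph{Upper bounds.}
Let $n=m-k+1$ for Theorem~\ref{th:minimax}, and $n=r$ for Theorem~\ref{th:local}. Put $P=\{1,\dots,k-1\}$ and $Q=\{k,\dots,k+n-1\}$. For $\sigma\in\{\pm1\}^Q$ and $\theta\in\R^{k-1}$ with $\|\theta\|_1\le1/2$, define
\[
f_{\sigma,\theta}(\x)=\|\x_P-\theta\|_2^2+\Bigl(\sum_{i\in Q}\sigma_ix_i-n+\tfrac12\Bigr)^2 .
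\]
This function belongs to $\F_{k,k+n-1}$ and attains its minimum $0$ in $\X(n)$. Every minimizer in $\X$ satisfies $\x_P=\theta$ and $\sigma_ix_i\ge1/2$ for $i\in Q$.

Draw $\sigma$ uniformly and $\theta$ uniformly in $\{\|\theta\|_1\le1/2\}$, independently of each other and of $\A$. For $l\ge1$, let $E_l$ be the event that $\A$ succeeds for $f_{\sigma,\theta/l}$. We condition on $\A$.

If $\rank\A_P<k-1$, then $E_l$ requires $\theta\in\Ran(\A_P)$, which has probability zero. Otherwise $\ker\A_P$ has dimension $d-k+1$. If infinitely many $E_l$ occur, compactness gives $\x\in\Emb$ with $\x_P=0$ and $\sigma_ix_i\ge1/2$ on $Q$. Consequently,
\begin{equation}\label{eq:orthant}
\text{there is }\y\in\ker\A_P\text{ with }\sigma_i\A_i\y>0\text{ for all }i\in Q.
\end{equation}
By Property~\ref{P:wendel}, this holds for a proportion at most $W(n-1,d-k)$ of the vectors $\sigma$. Hence
\[
\limsup_l\Prob(E_l)\le\Prob(\limsup_lE_l)\le W(n-1,d-k).
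\]
Each $\Prob(E_l)$ is an average of success probabilities over the class considered, so it is at least their infimum. This proves both upper bounds.

Finally, let $\A$ be sign-symmetric. Then $\A_P$ has full rank almost surely, and success for $f_{\sigma,0}$ implies \eqref{eq:orthant}. Averaging over $\sigma$ shows that some $f_{\sigma,0}$ has success probability at most $W(n-1,d-k)$. So the minimum in Theorem~\ref{th:minimax} is attained.
\end{proof}

\subsection{Proof of Theorem~\ref{th:signs}}\label{ap:signs}

\begin{proof}
Clearly (a) implies (b), and (b) implies (c). Every minimizer of $-\langle\mathbf t,\x\rangle$ on $\X$ has $x_i=\sgn t_i$ when $t_i\ne0$, so (c) implies (d).

Assume (d). Statements (a) and (d) depend only on the row space of $\T$, and the case $\T=0$ is trivial, so we may assume that $\T$ has rank $k\ge1$. As $\T\Emb$ is compact, it suffices to show that it contains each interior point $\z$ of $\T\X$.

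Write $\mathbf t(\lambda)=\T^\top\lambda$. The support function of $\T\X$ is $\|\mathbf t(\lambda)\|_1$, so there is $\eta>0$ with
\[
\|\mathbf t(\lambda)\|_1-\langle\lambda,\z\rangle>2D\eta\qquad\text{for every unit vector }\lambda .
\]
By (d) and scaling, for each unit vector $\mu$ there is $\y_\mu$ such that $\sgn(t_i(\mu))\A_i\y_\mu\ge1$ whenever $t_i(\mu)\ne0$. Cover the unit sphere by finitely many sets $\{\lambda:\|\mathbf t(\lambda)-\mathbf t(\mu)\|_\infty<\eta\}$. Take a subordinate partition of unity $(w_\mu)$, and put $\y(\lambda)=\sum_\mu w_\mu(\lambda)\y_\mu$.

If $|t_i(\lambda)|\ge\eta$, then $t_i(\mu)$ has the sign of $t_i(\lambda)$ for every $\mu$ with $w_\mu(\lambda)>0$. By convexity, $\phi(\y(\lambda))_i=\sgn t_i(\lambda)$. Therefore
\[
\langle\lambda,\ \T\phi(\y(\lambda))-\z\rangle\ \ge\ \|\mathbf t(\lambda)\|_1-2D\eta-\langle\lambda,\z\rangle\ >\ 0 .
\]
Extend $\y(\cdot)$ to the unit ball by positive homogeneity. The straight homotopy from $\lambda\mapsto\T\phi(\y(\lambda))-\z$ to the identity has no zero on the sphere. This map thus has degree one and vanishes somewhere, so $\z\in\T\Emb$.
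\end{proof}

\subsection{Proof of Theorem~\ref{th:rot}}\label{ap:rot}

The next lemma says that the zero set of an odd map meets a random affine hyperplane at least as often as a linear subspace does.

\begin{Lemma}\label{lem:hit}
Let $1\le c\le N-1$ and $0<a<\varrho$, and let $\Phi:\R^N\to\R^c$ be continuous and odd. If $\theta$ is uniform on the unit sphere, then
\[
\Prob\bigl(\exists\,\x:\ \Phi(\x)=0,\ \|\x\|_2\le\varrho,\ \langle\theta,\x\rangle=a\bigr)\ \ge\ \Prob\bigl(\theta_1^2+\dots+\theta_{N-c}^2\ge a^2/\varrho^2\bigr).
\]
\end{Lemma}

\begin{proof}
The unit vectors $\theta$ for which no such $\x$ exists form an open set $O$, which we may assume nonempty. For a nonempty compact set $\Theta\subset O$, define the norm
\[
h(\x)=\max\Bigl(\|\x\|_2/\varrho,\ \max_{\theta\in\Theta}|\langle\theta,\x\rangle|/a\Bigr)
\]
and the odd map $\Psi(\vu)=\Phi(\vu/h(\vu))$ on the unit sphere.

Let $\Psi(\vu)=0$ and $\x=\vu/h(\vu)$. Both $\x$ and $-\x$ are zeros of $\Phi$ of norm at most $\varrho$, so $|\langle\theta,\x\rangle|\ne a$ for all $\theta\in\Theta$. Since $h(\x)=1$ and $\Theta$ is compact, it follows that $\|\x\|_2=\varrho$ and $|\langle\theta,\vu\rangle|<a/\varrho$ for all $\theta\in\Theta$.

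So $\Theta$ misses the neighborhood of $\Psi^{-1}(0)$ of radius $\arccos(a/\varrho)$. By Property~\ref{P:waist}, the measure of that neighborhood is at least the right-hand side of the lemma. The result follows by exhausting $O$ with compact sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rot}]
Put $a=\|\z\|_2$ and $\varrho=\sqrt{D-d+1}$. The cases $a=0$ and $a\ge\varrho$ are trivial. By orthogonal invariance, we may take $\z=(a,0,\dots,0)$. Condition on the last $k-1$ rows of $\T$, and let $H$ be their common kernel, of dimension $N=D-k+1$. The first row $\theta$ is uniform on the unit sphere of $H$.

For $l\ge1$, the map $p_l(\vv)=p(\vv)+\vv/l$ is an odd homeomorphism of $\R^D$. Let $\Pi:\R^D\to\R^{D-d}$ be linear with kernel $\Ran(\A)$. The zeros of $\Pi\circ p_l^{-1}$ are the points $\phi(\y)+\A\y/l$. Apply Lemma~\ref{lem:hit} to the restriction of this map to $H$, with $c=D-d$. The sum of $N-c=d-k+1$ squared coordinates in the lemma has the law of $\xi$. So with probability at least $\Prob(\varrho^2\xi\ge a^2)$, there is $\y_l$ such that
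\[
\x_l=\phi(\y_l)+\A\y_l/l\qquad\text{satisfies}\qquad\T\x_l=\z,\quad\|\x_l\|_2\le\varrho .
\]
The event that this happens for infinitely many $l$ obeys the same lower bound.

If $\y_l\notin\U$, then at least $D-d+1$ coordinates of $\x_l$ exceed $1$ in absolute value, contradicting $\|\x_l\|_2\le\varrho$. Hence all $\y_l$ lie in the compact set $\U$, and any limit point $\y$ satisfies $\T\phi(\y)=\z$. This proves the inequality.

For the limit, write $\xi=Y/(Y+Y')$ with independent $Y\sim\chi^2_{d-k+1}$ and $Y'\sim\chi^2_{D-d}$, and apply the law of large numbers to $Y'$.
\end{proof}

\section{Main notations}

\begin{tabular}{ll}
$D$, $d$, $k$ & ambient, embedding and effective dimensions\\
$\X$, $\X(r)$ & the box $[-1,1]^D$, and its points of $\ell_1$ norm at most $r$\\
$p$, $\phi$ & coordinatewise clipping, and the map $\y\mapsto p(\A\y)$\\
$\Emb=\Emb_\A$ & embedded set $\phi(\R^d)$\\
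$\classA$ & $D\times d$ matrices with any $d$ rows independent\\
$\U$, $\Z$, $\gamma$ & minimal domains and back-projection of \cite{Binois2020}\\
$\F_k$ & functions $g(\T\x)$ with $\T\in\R^{k\times D}$ and $g$ continuous\\
$\F_{k,m}$ & the same, with at most $m$ nonzero columns in $\T$\\
$f^{**}$, $f^*$ & minima of $f$ on $\X$ and on $\Emb$\\
$W(n,j)$ & probability of at most $j$ heads in $n$ fair tosses\\
$\A_I$, $\T^I$ & submatrices of rows and of columns\\
$\Face(I,\tau)$ & face with free coordinates $I$ and signs $\tau$ elsewhere
\end{tabular}

\end{document}
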